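# A Direct Convergence Proof for Forward-Backward Splitting in Uniformly Convex and $q$-Uniformly Smooth Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** López, Martín-Márquez, Wang, and Xu proved that a Halpern-type forward-backward method converges in norm to a zero of the sum of an inverse strongly accretive operator and an $m$-accretive operator. They assume that a zero exists, that the space is uniformly convex and $q$-uniformly smooth, and that the parameters and errors satisfy standard conditions. We give a short proof under the same hypotheses by minimizing a weighted mean of squared distances to the iterates. The proof needs neither Reich's theorem on the implicit path nor Maingé's case distinction, and it produces the sunny nonexpansive retraction that describes the limit. We also give a short self-contained proof of the companion weak convergence theorem.

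## 1. Introduction

Variational inequalities, constrained minimization, and many inverse problems lead to an inclusion

$$0\in (A+B)x \tag{1.1}$$

in which each operator is easy to handle separately. Splitting algorithms exploit this structure, and their Hilbert space theory has been developed at length since the work of Lions and Mercier [1].

López, Martín-Márquez, Wang, and Xu [2] treated (1.1) in a uniformly convex and $q$-uniformly smooth Banach space, with $A$ inverse strongly accretive of order $q$, $B$ $m$-accretive, and a nonempty solution set. With $J_r=(I+rB)^{-1}$, their algorithms are

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_n\big(J_{r_n}(x_n-r_n(Ax_n+a_n))+b_n\big), \tag{1.2}$$

$$x_{n+1}=\alpha_nu+(1-\alpha_n)\big(J_{r_n}(x_n-r_n(Ax_n+a_n))+b_n\big). \tag{1.3}$$

Under the conditions on parameters and errors restated in Section 3, the Mann-type scheme (1.2) converges weakly [2, Theorem 3.6] and the Halpern-type scheme (1.3) converges strongly [2, Theorem 3.7]. The second result is our main subject. Variants of it appear in [3, 4].

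The proof of strong convergence in [2] has three stages.

- (a) For a suitable nonexpansive map $T$, Reich's theorem [5] shows that the implicit path $z_t=tu+(1-t)Tz_t$ converges to a point $z$ as $t\to0$.
- (b) A double limit compares the path with a bounded sequence satisfying $y_n-Ty_n\to0$, and gives $\limsup_n\langle u-z,\mathcal J(y_n-z)\rangle\le0$, where $\mathcal J$ is the duality map.
- (c) The iterates are not known in advance to satisfy $x_n-Tx_n\to0$. Two cases are therefore distinguished by means of Maingé's lemma [6], and (b) is applied in each.

The most economical later treatment that we know is that of Aoyama and Toyoda [7], which covers strongly nonexpansive sequences in a wider class of spaces. It has the same three stages. Kohlenbach [8] gives a quantitative analysis of the related proximal point algorithm. Kohlenbach and Sipoş [9] discuss how Halpern-type theorems depend on Reich's theorem.

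Our proof works with the iterates alone. We average over $x_0,\dots,x_n$ with the weights that the recursion (1.3) itself generates. In this mean, the iterates have the two properties that make the implicit path converge: their residuals tend to zero, and they satisfy an asymptotic form of the inequality $\|z_t-p\|^2\le\langle u-p,\mathcal J(z_t-p)\rangle$ for every solution $p$. The minimization argument behind Reich's theorem, in the form due to Morales [10] (see [9, Section 3]), then applies directly to the iterates. Thus the path and stages (b) and (c) disappear. The minimization argument is classical. What is new, as far as we know, is its application to these means.

The two convergence proofs quote only the basic facts at the start of Section 2. All lemmas are known in substance, and we prove each of them. Section 3 contains the convergence theorems. Its proof of weak convergence is a shortened form of the classical argument and is not needed for strong convergence. Section 4 records some standard consequences.

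## 2. Preliminaries

Throughout, $X$ is a real Banach space that is uniformly convex and $q$-uniformly smooth, where $1<q\le2$. That is, its modulus of convexity $\delta_X$ is positive on $(0,2]$, and its modulus of smoothness is $O(\tau^q)$. General references are [11, 12].

The space is reflexive and strictly convex. Hence a continuous convex function that tends to $\infty$ as $\|x\|\to\infty$ attains its minimum, and a nonempty closed convex set contains exactly one point nearest to a given point.

We use uniform convexity in the following form. For $R,\varepsilon>0$ there is $\eta>0$ such that, for all $t\in[0,1]$,

$$\|v\|,\|w\|\le d\le R,\quad \|v-w\|\ge\varepsilon\quad\Longrightarrow\quad\|tv+(1-t)w\|\le d-t(1-t)\eta. \tag{2.1}$$

Indeed, the hypotheses force $d\ge\varepsilon/2$, so the midpoint has norm at most $d-\frac\varepsilon2\delta_X(\varepsilon/R)$. By convexity, $\eta=\varepsilon\delta_X(\varepsilon/R)$ works.

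Let $\mathcal J_q(x)$ be the unique functional with $\langle x,\mathcal J_q(x)\rangle=\|x\|^q$ and $\|\mathcal J_q(x)\|=\|x\|^{q-1}$. The normalized duality map $\mathcal J$ is defined in the same way with exponent $2$. It is the derivative of $\frac12\|\cdot\|^2$ and is uniformly continuous on bounded sets. Consequently,

$$\|x+ty\|^2=\|x\|^2+2t\langle y,\mathcal J(x)\rangle+o(t)\qquad(t\to0), \tag{2.2}$$

uniformly for $x,y$ in any bounded set. The $q$-uniform smoothness coefficient $\kappa_q$ is the least constant for which

$$\|x+y\|^q\le\|x\|^q+q\langle y,\mathcal J_q(x)\rangle+\kappa_q\|y\|^q,\qquad x,y\in X. \tag{2.3}$$

It is finite by [13].

A map $A:X\to X$ is *$\alpha$-inverse strongly accretive ($\alpha$-isa) of order $q$*, where $\alpha>0$, if

$$\langle Ax-Ay,\mathcal J_q(x-y)\rangle\ge\alpha\|Ax-Ay\|^q,\qquad x,y\in X.$$

An operator $B:X\to2^X$ is *accretive* if $\|x-y\|\le\|x-y+t(v-w)\|$ whenever $v\in Bx$, $w\in By$, and $t>0$. It is *$m$-accretive* if, in addition, $I+rB$ is onto for every $r>0$. In that case $J_r=(I+rB)^{-1}$ is a nonexpansive map of $X$ into itself. Since $(x-J_rx)/r\in BJ_rx$, accretivity with $t=r/2$ gives

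$$2\|J_rx-J_ry\|\le\|(x-y)+(J_rx-J_ry)\|. \tag{2.4}$$

A retraction $Q$ of $X$ onto a subset is *sunny* if $Q(Qu+t(u-Qu))=Qu$ for all $u\in X$ and $t\ge0$.

**Lemma 2.1** (see [12]). *Let $S\subset X$. For each $u\in X$, at most one $z\in S$ satisfies*

$$\langle u-z,\mathcal J(p-z)\rangle\le0\qquad\text{for all }p\in S. \tag{2.5}$$

*If such a point $z=Qu$ exists for every $u$, then $Q$ is the unique sunny nonexpansive retraction of $X$ onto $S$.*

*Proof.* If $z,z'$ correspond to $u,u'$, adding their inequalities gives $\|z-z'\|^2\le\langle u-u',\mathcal J(z-z')\rangle$. This proves uniqueness and nonexpansiveness. If $u\in S$, then $z=u$ satisfies (2.5). Moreover, (2.5) persists when $u$ is replaced by $z+t(u-z)$ with $t\ge0$. Thus $Q$ is a sunny retraction.

Conversely, let $z$ be the image of $u$ under any sunny nonexpansive retraction onto $S$. Then $\|z-p\|\le\|z-p+t(u-z)\|$ for $p\in S$ and $t\ge0$, and (2.2) gives (2.5). □

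**Lemma 2.2** (cf. [14]). *Let $\{\alpha_n\}\subset(0,1]$ with $\sum\alpha_n=\infty$, and let $\varepsilon_n\ge0$ be summable or $o(\alpha_n)$. If $c\in\mathbb R$ and a real sequence satisfies*

$$s_{n+1}\le(1-\alpha_n)s_n+\alpha_nc+\varepsilon_n$$

*for all large $n$, then $\limsup s_n\le c$.*

*Proof.* In the summable case, for large $m$ and $n>m$,

$$s_n-c\le(s_m-c)\prod_{k=m}^{n-1}(1-\alpha_k)+\sum_{k\ge m}\varepsilon_k.$$

Let $n\to\infty$ and then $m\to\infty$. In the other case, apply this with any $c'>c$ in place of $c$ and with $0$ in place of $\varepsilon_n$. □

## 3. Splitting Methods for Accretive Operators

In this section $A:X\to X$ is $\alpha$-isa of order $q$, $B$ is $m$-accretive, and $S=(A+B)^{-1}(0)\ne\emptyset$. The step sizes $r_n>0$ satisfy

$$0<\liminf_{n\to\infty}r_n\le\limsup_{n\to\infty}r_n<r^*:=(\alpha q/\kappa_q)^{1/(q-1)}. \tag{3.1}$$

The starting point is arbitrary, so we may discard finitely many steps and assume that $0<r_-\le r_n\le r_+<r^*$ for all $n$. Put

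$$T_r=J_r(I-rA),\qquad T=T_{r_-},\qquad h(x)=\|x-Tx\|.$$

The next lemma takes the place of [2, Lemmas 3.1–3.3]. Part (iii) is a form of the strong nonexpansiveness introduced by Bruck and Reich [15].

**Lemma 3.1.** *The following hold for $r\in[r_-,r_+]$.*

(i) *$T_r$ is nonexpansive and $\operatorname{Fix}(T_r)=S$.*

(ii) *$h(T_rx)\le2\|x-T_rx\|$ for all $x\in X$.*

(iii) *For $R,\varepsilon>0$ there is $K>0$, independent of $r$, such that*

$$\|x-T_rx\|\le\varepsilon+K\big(\|x-p\|-\|T_rx-p\|\big)\qquad\text{whenever }p\in S,\ \|x-p\|\le R.$$

*Proof.* (i) By (2.3),

$$\|x-y-r(Ax-Ay)\|^q\le\|x-y\|^q-r(\alpha q-\kappa_qr^{q-1})\|Ax-Ay\|^q.$$

So $I-rA$ and $T_r$ are nonexpansive for every $r\in(0,r^*]$. Also, $x=T_rx$ means $x-rAx\in x+rBx$, that is, $x\in S$.

(ii) Let $w=T_rx$ and $s=r_-$. From $(x-w)/r-Ax\in Bw$ we get

$$w=J_s\big(w+\tfrac sr(x-w)-sAx\big).$$

Comparison with $Tx=J_s(x-sAx)$ gives $\|w-Tx\|\le(1-s/r)\|x-w\|$. Now add $\|Tx-Tw\|\le\|x-w\|$.

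(iii) Let $w=T_rx$, $d=\|x-p\|$, and $\lambda=r/r^*$. Then $I-rA=(1-\lambda)I+\lambda G$, where $G=I-r^*A$ is nonexpansive. By (2.4) and $\|w-p\|\le d$,

$$\begin{aligned}2\|w-p\|&\le\|(1-\lambda)(x-p)+\lambda(Gx-Gp)+(w-p)\|\\&\le(1-\lambda)\|(x-p)+(w-p)\|+2\lambda d.\end{aligned}$$

There is nothing to prove if $\|x-w\|<\varepsilon$. Otherwise, (2.1) with $t=\frac12$ gives

$$d-\|w-p\|\ge\gamma:=(1-r_+/r^*)\eta/4.$$

Since $\|x-w\|\le2R$, we may take $K=2R/\gamma$. □

For either algorithm, write $w_n=T_{r_n}x_n$. As $J_{r_n}$ is nonexpansive,

$$J_{r_n}(x_n-r_n(Ax_n+a_n))+b_n=w_n+e_n,\qquad\|e_n\|\le r^*\|a_n\|+\|b_n\|. \tag{3.2}$$

### 3.1. Weak Convergence

Like [2], we follow the approach of Reich [16] and Tan and Xu [17]. Only the following qualitative form of an inequality of Bruck [18] is needed.

**Lemma 3.2.** *Let $V_n:X\to X$ be nonexpansive, and let $\{y_n\},\{y_n'\}$ be bounded sequences with $\|y_n-y'_n\|-\|V_ny_n-V_ny'_n\|\to0$. Then, for each $t\in(0,1)$,*

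$$V_n\big((1-t)y_n+ty'_n\big)-(1-t)V_ny_n-tV_ny'_n\to0.$$

*Proof.* Put $z_n=(1-t)y_n+ty'_n$ and

$$v_n=\frac{V_nz_n-V_ny_n}{t},\qquad v'_n=\frac{V_ny'_n-V_nz_n}{1-t}.$$

Both vectors have norm at most $\|y_n-y'_n\|$, and $tv_n+(1-t)v'_n=V_ny'_n-V_ny_n$. By (2.1), $v_n-v'_n\to0$. The expression in the statement equals $t(1-t)(v_n-v'_n)$. □

This yields the demiclosedness principle by the familiar device of minimizing over approximate fixed point sequences (cf. [19]).

**Lemma 3.3** (Browder [20]). *If $y_n\rightharpoonup x$ and $h(y_n)\to0$, then $x\in S$.*

*Proof.* Let $\mathcal Y$ be the set of all sequences with these two properties, and let $D=\inf_{\mathcal Y}\limsup_n\|y_n-x\|^2$. Take $\{y_n\}\in\mathcal Y$ with $\limsup\|y_n-x\|^2<D+1$. By weak convergence, we can choose $m_n\ge n$ with $\langle y_{m_n}-x,\mathcal J(y_n-x)\rangle\to0$.

For $0<t<\frac12$, Lemma 3.2 with $V_n=T$ shows that $\{y_n+t(y_{m_n}-y_n)\}\in\mathcal Y$. Hence, by (2.2),

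$$D\le(1-2t)\limsup_{n\to\infty}\|y_n-x\|^2+o(t),$$

where the term $o(t)$ does not depend on the chosen sequence. Taking the infimum gives $2tD\le o(t)$, so $D=0$. Since $h(x)\le h(y_n)+2\|y_n-x\|$ for every sequence in $\mathcal Y$, we get $h(x)=0$. □

**Theorem 3.4** ([2, Theorem 3.6]). *Let $X$ be uniformly convex and $q$-uniformly smooth, $A:X\to X$ $\alpha$-isa of order $q$, and $B$ $m$-accretive, with $S=(A+B)^{-1}(0)\neq\emptyset$. Let $\{x_n\}$ be generated by (1.2), where $x_0,a_n,b_n\in X$, $\alpha_n\in(0,1]$, and $r_n>0$. Suppose that*

(i) *$\sum\|a_n\|<\infty$ and $\sum\|b_n\|<\infty$;*

(ii) *$\liminf\alpha_n>0$;*

(iii) *$\{r_n\}$ satisfies (3.1).*

*Then $\{x_n\}$ has a weak limit, which lies in $S$.*

*Proof.* For $p\in S$, put $d_n=\|x_n-p\|-\|w_n-p\|\ge0$. Then

$$\|x_{n+1}-p\|\le\|x_n-p\|-\alpha_nd_n+\|e_n\|.$$

Since $\sum\|e_n\|<\infty$, the limit of $\|x_n-p\|$ exists and $\sum\alpha_nd_n<\infty$. Thus $d_n\to0$, and Lemma 3.1 gives $x_n-w_n\to0$ and $h(w_n)\to0$. By Lemma 3.3, every weak cluster point of the bounded sequence $\{x_n\}$ lies in $S$.

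Let $p,p'$ be two such points, and choose $n_k<m_k$ with $x_{n_k}\rightharpoonup p'$ and $x_{m_k}\rightharpoonup p$. Set

$$U_n=(1-\alpha_n)I+\alpha_nT_{r_n},\qquad V_k=U_{m_k-1}\cdots U_{n_k}.$$

Each $V_k$ is nonexpansive and fixes $S$ pointwise, and $\|V_kx_{n_k}-x_{m_k}\|\le\sum_{n\ge n_k}\|e_n\|\to0$. Because $\|x_n-p\|$ converges, Lemma 3.2 applies to the pairs $p,x_{n_k}$. It shows that $V_k(p+t(x_{n_k}-p))\rightharpoonup p$ for $0<t<1$. Weak lower semicontinuity of the norm, $V_kp'=p'$, and (2.2) now give

$$\|p-p'\|^2\le\liminf_{k\to\infty}\|p-p'+t(x_{n_k}-p)\|^2\le(1-2t)\|p-p'\|^2+o(t).$$

Hence $p=p'$, and weak convergence follows from reflexivity. □

### 3.2. Strong Convergence

We come to the main theorem. Its proof uses Lemmas 2.1, 2.2, and 3.1.

**Theorem 3.5** ([2, Theorem 3.7]). *Let $X$ be uniformly convex and $q$-uniformly smooth, $A:X\to X$ $\alpha$-isa of order $q$, and $B$ $m$-accretive, with $S=(A+B)^{-1}(0)\neq\emptyset$. Let $\{x_n\}$ be generated by (1.3), where $u,x_0,a_n,b_n\in X$, $\alpha_n\in(0,1]$, and $r_n>0$. Suppose that*

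(i) *$\sum(\|a_n\|+\|b_n\|)<\infty$ or $(\|a_n\|+\|b_n\|)/\alpha_n\to0$;*

(ii) *$\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

(iii) *$\{r_n\}$ satisfies (3.1).*

*Then there is a unique sunny nonexpansive retraction $Q$ of $X$ onto $S$, and $\|x_n-Qu\|\to0$.*

*Proof.* By (3.2), $x_{n+1}=\alpha_nu+(1-\alpha_n)(w_n+e_n)$, where $\|e_n\|$ is summable or $o(\alpha_n)$. For a function $f:X\to\mathbb R$, define its means by

$$M_0f=f(x_0),\qquad M_{n+1}f=(1-\alpha_n)M_nf+\alpha_nf(x_{n+1}). \tag{3.3}$$

Thus $M_nf$ is a convex combination of $f(x_0),\dots,f(x_n)$, with weights independent of $f$. For $y\in X$, put

$$f_y(x)=\|x-y\|^2,\qquad g_y(x)=\langle u-y,\mathcal J(x-y)\rangle.$$

*Step 1. The iterates are bounded and $M_nh\to0$.*

Fix $p_0\in S$ and put $d_n=\|x_n-p_0\|-\|w_n-p_0\|\ge0$. Then

$$\|x_{n+1}-p_0\|\le(1-\alpha_n)(\|x_n-p_0\|-d_n)+\alpha_n\|u-p_0\|+\|e_n\|. \tag{3.4}$$

By Lemma 2.2, $\{x_n\}$ is bounded, and so $x_{n+1}-w_n\to0$.

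Let $\varepsilon>0$. Since $h$ is $2$-Lipschitz, Lemma 3.1(ii), (iii) provide $K$ such that $h(x_{n+1})\le\varepsilon+Kd_n$ for large $n$. Eventually $\alpha_nK\le\varepsilon(1-\alpha_n)$, so the term $\alpha_nKd_n$ arising in (3.3) is absorbed when we add $\varepsilon$ times (3.4). Thus $s_n=M_nh+\varepsilon\|x_n-p_0\|$ satisfies

$$s_{n+1}\le(1-\alpha_n)s_n+\alpha_n\varepsilon(1+\|u-p_0\|)+\varepsilon\|e_n\|$$

for large $n$. Lemma 2.2 gives $\limsup M_nh\le\varepsilon(1+\|u-p_0\|)$, and $\varepsilon$ is arbitrary.

*Step 2. For every $p\in S$,*

$$\limsup_{n\to\infty}\big(\|x_n-p\|^2+M_nf_p-2M_ng_p\big)\le0. \tag{3.5}$$

Apply the functional $2\mathcal J(x_{n+1}-p)$ to the identity

$$x_{n+1}-p=\alpha_n(u-p)+(1-\alpha_n)(w_n-p+e_n).$$

Since $2\|w_n-p\|\,\|x_{n+1}-p\|\le f_p(x_n)+f_p(x_{n+1})$, we obtain

$$(1+\alpha_n)f_p(x_{n+1})-2\alpha_ng_p(x_{n+1})\le(1-\alpha_n)f_p(x_n)+C\|e_n\|,$$

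where $C=2\sup_k\|x_k-p\|$. By (3.3), this says that the quantity $\sigma_n$ in parentheses in (3.5) satisfies $\sigma_{n+1}\le(1-\alpha_n)\sigma_n+C\|e_n\|$. Lemma 2.2 gives (3.5).

*Step 3. For every infinite set $N\subset\mathbb N$ there is $z\in S$ with $\liminf_{n\in N}M_ng_z\le0$.*

Define

$$F(y)=\limsup_{n\in N}M_nf_y,\qquad y\in X.$$

This function is convex. As the iterates are bounded, it is also locally Lipschitz and tends to $\infty$ with $\|y\|$. Its minimizers therefore form a nonempty closed convex set $E$.

For each $y$ there is a constant $C_y$ such that

$$f_{Ty}(x_k)\le\big(\|x_k-y\|+h(x_k)\big)^2\le f_y(x_k)+C_yh(x_k)\qquad\text{for all }k.$$

Step 1 then gives $F(Ty)\le F(y)$, so $T(E)\subset E$. Let $z$ be the point of $E$ nearest to $p_0$. Since $Tz\in E$ and $\|Tz-p_0\|\le\|z-p_0\|$, we have $Tz=z$, that is, $z\in S$. Finally, for $t>0$, (2.2) gives

$$F(z)\le F(z+t(u-z))\le F(z)-2t\liminf_{n\in N}M_ng_z+o(t).$$

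Subtract $F(z)$, divide by $t$, and let $t\to0$.

*Step 4. Conclusion.*

Let $N\subset\mathbb N$ be infinite, and take $z$ from Step 3. By (3.5) with $p=z$, there is an infinite set $N'\subset N$ along which

$$x_n\to z\qquad\text{and}\qquad M_nf_z\to0.$$

Suppose that $\varphi:X\to\mathbb R$ is continuous and is bounded on the iterates. For each $\varepsilon>0$ there is $K$ with $|\varphi(x_k)-\varphi(z)|\le\varepsilon+Kf_z(x_k)$ for all $k$. Hence $M_n\varphi\to\varphi(z)$ along $N'$.

For any $p\in S$, we can therefore pass to the limit along $N'$ in (3.5). The result is

$$0\ge2f_p(z)-2g_p(z)=2\langle u-z,\mathcal J(p-z)\rangle.$$

So $z$ satisfies (2.5), and by Lemma 2.1 it does not depend on $N$. Every subsequence of $\{x_n\}$ thus has a further subsequence converging to the same point $z$, and hence $x_n\to z$.

The argument applies to every $u\in X$, so (2.5) is always solvable. By Lemma 2.1, the retraction $Q$ exists and is unique, and $z=Qu$. □

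*Remark 3.6.* The choice of weights matters in Step 2. The recursion (3.3) has the same factor $1-\alpha_n$ as the algorithm, which is why the single term $\|x_n-p\|^2$ appears in (3.5) beside the means. Information about means then controls individual iterates. In particular, $M_nh\to0$ is enough, and we never have to select indices along which $h(x_n)\to0$. That selection is the purpose of Maingé's lemma in [2, 7].

## 4. Applications

Let $\mathcal H$ be a real Hilbert space and $C\subset\mathcal H$ a nonempty closed convex set, with metric projection $P_C$. Here $q=2$, $\kappa_2=1$, and $r^*=2\alpha$, and (2.5) says that $Q=P_S$. We record two known consequences of Theorem 3.5; further ones are in [2, Section 4]. In both, $u,x_0\in\mathcal H$, $r_n>0$, $\alpha_n\in(0,1]$, $\alpha_n\to0$, and $\sum\alpha_n=\infty$.

### 4.1. Variational Inequality Problems

**Corollary 4.1.** *Let $A:\mathcal H\to\mathcal H$ be $\alpha$-isa of order $2$, and suppose that*

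$$S=\{x\in C:\langle Ax,y-x\rangle\ge0\text{ for all }y\in C\}\ne\emptyset.$$

*If $0<\liminf r_n\le\limsup r_n<2\alpha$, then the iterates*

$$x_{n+1}=\alpha_nu+(1-\alpha_n)P_C(x_n-r_nAx_n) \tag{4.1}$$

*converge in norm to $P_Su$.*

*Proof.* The normal cone operator $B$ of $C$ is $m$-accretive, with $J_r=P_C$ and $(A+B)^{-1}(0)=S$. Apply Theorem 3.5. □

### 4.2. Convexly Constrained Minimization

**Corollary 4.2.** *Let $f:\mathcal H\to\mathbb R$ be convex with an $L$-Lipschitz gradient, where $L>0$, and suppose that the set $S$ of its minimizers over $C$ is nonempty. If $0<\liminf r_n\le\limsup r_n<2/L$, then the iterates (4.1) with $A=\nabla f$ converge in norm to $P_Su$.*

*Proof.* By the Baillon–Haddad theorem [21], the $L$-Lipschitz gradient of a convex function on $\mathcal H$ is $(1/L)$-isa of order $2$. The minimizers over $C$ are exactly the solutions of the variational inequality for $\nabla f$, so Corollary 4.1 applies. □
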